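\documentclass[aps,pra,onecolumn,10pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\def\Tb{{\bar T}}
\def\qb{{\bar q}}
\def\Vh{{\hat V}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Exact confidence intervals beyond the Buehler bound for the average success probability of independent Bernoulli trials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Buehler-optimal confidence interval on the average of non-identical Bernoulli parameters uses only the number of successes, so its width is set by the binomial variance even when the true variance is much smaller. Under the same hypothesis, independence alone, we give a closed-form interval that adapts to the true variance and is valid for every sample size and confidence level. When the parameters drift with bounded variation, it reduces the margin of error by a constant factor, and it is optimal among all confidence intervals up to $O(1/n)$. A second interval achieves the same first-order gain while losing at most a super-polynomially small amount to the Buehler-optimal one on any outcome. A third loses nothing on any outcome, which shows that the Buehler-optimal interval is inadmissible for large $n$. An application to linear combinations of proportions is given.
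\end{abstract}

\maketitle

\section{Introduction}

Consider $n\geq2$ independent Bernoulli trials $T_1,\ldots,T_n$ whose success probabilities $q_i\in[0,1]$ are unknown and may all differ, and write
\begin{equation}
\qb=\frac1n\sum_{i=1}^n q_i,\qquad S=n\Tb=\sum_{i=1}^n T_i .
\end{equation}
For $\alpha\in(0,1)$, we call a statistic $\hat q(T_1,\ldots,T_n)$ \emph{valid} if
\begin{equation}\label{eq:valid}
P(\qb\geq\hat q)\geq1-\alpha\qquad\text{for all }q_1,\ldots,q_n .
\end{equation}
It then defines an exact one-sided confidence interval $[\hat q,1]$. We call $\Tb-\hat q$ its radius.

Following work of Hoeffding~\cite{Hoeffding56} and Agnew~\cite{Agnew74}, Mattner and Tasto~\cite{Mattner15} determined the largest valid bound that is a nondecreasing function of $S$, i.e.~the optimal one in the sense of Buehler~\cite{Buehler57}. They also proved it admissible among functions of $S$. The main theorem of Bancal and Sekatski~\cite{Bancal22} gives this bound, denoted $\hat q^f_\alpha(S)$, in analytical form for all $\alpha$. For $\alpha\leq1/4$ one has $\hat q^f_\alpha(0)=0$ and $\hat q^f_\alpha(1)=\alpha/n$, while for $k\geq2$ the value $p=\hat q^f_\alpha(k)$ is the Clopper--Pearson limit and satisfies~\cite{Mattner15,Bancal22}
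\begin{equation}\label{eq:CP}
P\big(\mathrm{Bin}(n,p)\geq k\big)=\alpha,\qquad np\leq k-1 .
\end{equation}

Let $\Phi$ be the normal distribution function and $z=\Phi^{-1}(1-\alpha)$. The radius of $\hat q^f$ is close to $z\sqrt{n\qb(1-\qb)}/n$, although the variance of $S$ is only
\begin{equation}
V=\sum_{i=1}^n q_i(1-q_i)=n\qb(1-\qb)-\sum_{i=1}^n(q_i-\qb)^2 .
\end{equation}
The interval is thus too wide precisely when the trials are far from identical. No function of $S$ can remedy this, but Eq.~\eqref{eq:valid} allows the whole sequence of outcomes to be used.

Estimating a reduced variance from groups of observations is a classical device in survey sampling~\cite{Cochran77}, recently used by Einmahl and He for quantiles of heterogeneous data~\cite{Einmahl26}. The resulting intervals are only asymptotically valid. Empirical Bernstein bounds for varying means~\cite{Howard21} are exact, but their leading term is at best $\sqrt{2V\log(1/\alpha)}/n$, which exceeds $z\sqrt V/n$ by about one half at $\alpha=0.05$. Exact intervals with the Gaussian constant $z$ are known for bounded variables with a common mean~\cite{Austern22,Vlassis26,Ming26}. They adapt to the overall sample variance, which for binary data is again a function of $S$. Here we obtain exactness, the Gaussian constant and the true variance together.

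To state the result, split the trials into blocks $B_1,\ldots,B_J$ of sizes $m_j\geq2$, chosen before the data are seen. Nothing is assumed about the $q_i$ inside a block. Let $K_j$ be the number of successes in $B_j$ and
\begin{equation}\label{eq:Vhat}
\Vh=\sum_{j=1}^J\frac{K_j(m_j-K_j)}{m_j-1}.
\end{equation}
Theorem~\ref{thm:main} provides a valid bound for every $\alpha$. For $\alpha\leq1/e$ it reads
\begin{equation}\label{eq:simple}
\hat q^\Gamma_\alpha=\Tb-\frac{Q^{-1}_\alpha(\Vh+2)-\Vh}{n},
\end{equation}
where $Q^{-1}_\alpha(a)$ is the solution $y$ of $Q(a,y)=\alpha$ and $Q$ is the regularized upper incomplete Gamma function (see Appendix~\ref{app:gamma}). For $\alpha\leq1/4$ we also prove the following.
\begin{itemize}
\item The radius of $\hat q^\Gamma$ is $z\sqrt\Vh/n+O(1/n)$. With consecutive blocks of size about $\sqrt n$, it never exceeds that of $\hat q^f$ by more than $O(1/n)$, and under a drift of the $q_i$ it is smaller by a constant factor (Corollary~\ref{cor:radius} and Eq.~\eqref{eq:ratio}).
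\item Under such a drift, no valid bound of any form improves on the expected shortfall of $\hat q^\Gamma$ by more than $O(1/n)$ (Proposition~\ref{prop:opt}).
\item The possible loss of $O(1/n)$ with respect to $\hat q^f$ can be reduced to $e^{-o(n)}$, for any prescribed $o(n)$, while keeping the first-order gain. It can also be removed entirely, but then the gain is necessarily limited to the equivalent of one success (Theorem~\ref{thm:floor} and Proposition~\ref{prop:price}).
\end{itemize}

\section{A self-normalized tail bound}

We use Stein's method~\cite{Stein86}. Its usual role is to bound the error of an approximation. Here we use it to exhibit a random variable of mean zero that is at least $1-\alpha$ when the interval fails and at least $-\alpha$ otherwise.

For $x\in\mathbb R$, $v\geq0$ and $t>-1$, define
\begin{equation}
e_t(x,v)=(1+t)^v e^{-t(x+v)}=e^{-tx-v\psi(t)},\qquad \psi(t)=t-\log(1+t)\geq0 .
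\end{equation}
The same exponentials underlie empirical Bernstein bounds~\cite{Howard21}. We integrate them over each sign of $t$:
\begin{equation}
H_+(x,v)=\int_0^\infty e_t(x,v)\,dt,\qquad H_-(x,v)=\int_{-1}^0 e_t(x,v)\,dt .
\end{equation}
The function $H_-$ is always finite, and $H_+$ is finite exactly when $x+v>0$. In that case the substitution $u=(1+t)(x+v)$ gives
\begin{equation}\label{eq:HQ}
\frac{H_+(x,v)}{H_+(x,v)+H_-(x,v)}=Q(v+1,x+v).
\end{equation}
We further set
\begin{equation}\label{eq:defR}
r_\alpha(v)=\max\big\{1,\;Q^{-1}_\alpha(v+1)-v\big\},\qquad R_\alpha(v)=1+r_\alpha(v+1).
\end{equation}

\begin{lemma}\label{lem:mono}
The function $r_\alpha$ is nondecreasing on $[0,\infty)$. If $\alpha\leq1/e$, then $R_\alpha(v)=Q^{-1}_\alpha(v+2)-v$.
\end{lemma}

\begin{proof}
Fix $x\geq1$. We first show that $Q(v+1,x+v)$, or equivalently $H_+/H_-$, is nondecreasing in $v$. For $y>0$, let $t_+>0>t_-$ be the two solutions of $\psi(t)=y$. Since $dt/dy=(1+t)/t$ and $1+t=e^{t-y}$,
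\begin{equation}
H_\pm(x,v)=\int_0^\infty e^{-(v+1)y}\,\frac{e^{-(x-1)t_\pm}}{|t_\pm|}\,dy .
\end{equation}
Hence $H_+/H_-$ is the mean of
\begin{equation}
\rho(y)=e^{-(x-1)(t_+-t_-)}\,\frac{|t_-|}{t_+}
\end{equation}
under the probability density proportional to the integrand of $H_-$.

The first factor of $\rho$ is nonincreasing in $y$. For the second, put $u_\pm=\log(1+t_\pm)$, so that
\begin{equation}
\frac{d}{dy}\log|t_\pm|=\frac{1+t_\pm}{t_\pm^2}=\frac1{4\sinh^2(u_\pm/2)} .
\end{equation}
Both $u_\pm$ solve $e^u-1-u=y$, and $e^u-1-u>e^{-u}-1+u$ for $u>0$. Thus $|u_-|>u_+$, and $|t_-|/t_+$ decreases. So $\rho$ is nonincreasing. Raising $v$ multiplies the density by a decreasing function of $y$, which by Chebyshev's association inequality cannot lower the mean of $\rho$.

Now let $v\leq v'$ and $x=r_\alpha(v')\geq1$. Then $Q(v+1,x+v)\leq Q(v'+1,x+v')\leq\alpha$, whence $r_\alpha(v)\leq x$. Finally, $Q(v+1,v+1)\geq Q(1,1)=1/e$, so $Q_\alpha^{-1}(v+1)-v\geq1$ when $\alpha\leq1/e$.
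\end{proof}

Our test function is
\begin{equation}\label{eq:defh}
h=\min\big\{(1-\alpha)H_+,\;\alpha H_-\big\}.
\end{equation}
For integer $v$ and fixed $x+v>0$, it is the solution of Chen's equation~\cite{Chen75} for the randomized one-sided Poisson test. It is positive and finite. We call one of the two functions in Eq.~\eqref{eq:defh} \emph{active} at a point if it equals $h$ there. By Eq.~\eqref{eq:HQ}, $(1-\alpha)H_+$ is active whenever $x>r_\alpha(v)$.

\begin{lemma}\label{lem:cert}
Let $x\in\mathbb R$, $w\in(0,1]$ and $v,v_+,v_-\geq0$, with $v_+\geq v-w$ and $v_-\leq v+w$. For a function $g$ of two variables, put
\begin{align}
D^+g&=x\,g(x,v)-\frac vw\big[g(x+w,v_+)-g(x,v)\big],\\
D^-g&=x\,g(x,v)-\frac vw\big[g(x,v)-g(x-w,v_-)\big].
\end{align}
Then
\begin{equation}
D^\pm h\geq\mathbf 1\{x>R_\alpha(v)\}-\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Since $\psi\geq0$, the conditions on $v_\pm$ give
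\begin{equation}
e_t(x+w,v_+)\leq(1+t)^{-w}e_t(x,v),\qquad e_t(x-w,v_-)\geq(1+t)^{w}e_t(x,v).
\end{equation}
The inequalities $y+1/y\geq2$ and $y^w\leq1+w(y-1)$, valid for $y>0$, give
\begin{equation}
\frac{(1+t)^w-1}{w}\geq\frac{1-(1+t)^{-w}}{w}\geq\frac t{1+t}.
\end{equation}
Therefore, for all $t>-1$,
\begin{equation}
D^\pm e_t\geq\Big(x+\frac{vt}{1+t}\Big)e_t(x,v)=-\frac{\partial}{\partial t}e_t(x,v).
\end{equation}
Integrating in $t$ and using $e_0=1$, we obtain
\begin{equation}\label{eq:smooth}
D^\pm(\alpha H_-)\geq-\alpha,\qquad D^\pm\big((1-\alpha)H_+\big)\geq1-\alpha ,
\end{equation}
where the second inequality requires $H_+$ to be finite at the two points involved. Note that
\begin{equation}\label{eq:finite}
(x-w)+v_-\leq x+v\leq(x+w)+v_+ .
\end{equation}
Moreover, if $x>R_\alpha(v)$, then Lemma~\ref{lem:mono} gives $x>r_\alpha(v)$ and $x-w>r_\alpha(v_-)$. In that case $(1-\alpha)H_+$ is active at both $(x,v)$ and $(x-w,v_-)$. When both functions are active at a point, we select $(1-\alpha)H_+$.

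For $D^+$, let $g$ be active at $(x,v)$. The other point enters with a nonpositive coefficient and $h\leq g$, so $D^+h\geq D^+g$. By Eq.~\eqref{eq:finite}, $g$ is finite at both points, and Eq.~\eqref{eq:smooth} gives the claim.

For $D^-$, write
\begin{equation}
D^-h=\Big(x-\frac vw\Big)h(x,v)+\frac vw\,h(x-w,v_-).
\end{equation}
If $x\leq v/w$, let $g$ be active at $(x-w,v_-)$. Then $g$ is finite at both points and $D^-h\geq D^-g$, so Eq.~\eqref{eq:smooth} applies again. If $x>v/w$, then $D^-h\geq0$, which suffices unless $x>R_\alpha(v)$. In that remaining case $h=(1-\alpha)H_+$ at both points, and $D^-h\geq1-\alpha$.
\end{proof}

Next we need a summation by parts formula for one block whose weights are bounded by an observable quantity. We obtain it by sharing each increment between a forward and a backward difference.

\begin{lemma}\label{lem:block}
Let $K$ be the number of successes in $m\geq2$ independent trials with $0<q_i<1$. There exist $f_k,b_k\geq0$, $0\leq k\leq m$, with $f_m=b_0=0$, such that for every function $g$
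\begin{equation}\label{eq:stein}
\E\big[(K-\E K)g(K)\big]=\E\Big[f_K\big(g(K+1)-g(K)\big)+b_K\big(g(K)-g(K-1)\big)\Big],
\end{equation}
and such that $\tau_k=f_k+b_k$ satisfies
\begin{equation}\label{eq:tau}
\tau_k\leq\frac{k(m-k)}{m-1}\quad(0\leq k\leq m),\qquad \tau_k\leq\tau_{k+1}+1\quad(0\leq k<m).
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi_k=P(K=k)$ and
\begin{equation}
a_k=\E\Big[\sum_iT_i(1-q_i)\,\Big|\,K=k\Big],\qquad c_k=\E\Big[\sum_i(1-T_i)q_i\,\Big|\,K=k\Big].
\end{equation}
Then $a_0=c_m=0$, $a_k-c_k=k-\E K$ and
\begin{equation}
\pi_kc_k=\sum_iq_i(1-q_i)P(K-T_i=k)=\pi_{k+1}a_{k+1}.
\end{equation}
The left-hand side of Eq.~\eqref{eq:stein} is therefore $\sum_{k<m}\pi_kc_k\,(g(k+1)-g(k))$. Writing
\begin{equation}
\pi_kc_k=\frac{k}{m-1}\,\pi_kc_k+\frac{m-k-1}{m-1}\,\pi_{k+1}a_{k+1}
\end{equation}
proves Eq.~\eqref{eq:stein} with $f_k=kc_k/(m-1)$ and $b_k=(m-k)a_k/(m-1)$.

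We now show that $a_k/k$ is nondecreasing. This is a form of a known property of inclusion probabilities in rejective sampling~\cite{Yu12}, and we include the proof. The number $a_k/k$ is the mean of $1-q_i$ under the probability vector $p_{i,k}=P(T_i=1\,|\,K=k)/k$. For $1\leq k<m$, the ratio $p_{i,k+1}/p_{i,k}$ equals, up to a factor that does not depend on $i$,
\begin{equation}
\frac{P(K-T_i=k)}{P(K-T_i=k-1)}=\frac{(1-q_l)\nu_k+q_l\nu_{k-1}}{(1-q_l)\nu_{k-1}+q_l\nu_{k-2}} .
\end{equation}
Here $l\neq i$ is arbitrary and $\nu$ is the distribution of $K-T_i-T_l$. Sums of independent Bernoulli variables are log-concave, so $\nu_{k-1}^2\geq\nu_k\nu_{k-2}$ and the right-hand side is nondecreasing in $q_l$. Exchanging $i$ and $l$ shows that the ratios $p_{i,k+1}/p_{i,k}$ are ordered in the same way as the numbers $1-q_i$. Chebyshev's association inequality then yields $a_{k+1}/(k+1)\geq a_k/k$.

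In particular $a_k\leq ka_m/m=k(1-\E K/m)$. Exchanging successes and failures gives $c_k\leq(m-k)\E K/m$. Together these prove the first part of Eq.~\eqref{eq:tau}.

For the second part, let $\delta=a_{k+1}-a_k$. We have $\delta\geq0$, $k\delta\geq a_k$ and $c_k-c_{k+1}=1-\delta$. Hence
\begin{equation}
(m-1)(\tau_k-\tau_{k+1})=k(1-\delta)-c_{k+1}+a_k-(m-k-1)\delta\leq k\leq m-1 .
\end{equation}
\end{proof}

The two previous lemmas combine into a tail bound. Giving the blocks different weights requires no extra work, so we allow it.

\begin{proposition}\label{prop:tail}
Let $\alpha\in(0,1)$, $w_1,\ldots,w_J\in[-1,1]$ and
\begin{equation}
X=\sum_jw_j(K_j-\E K_j),\qquad \Vh_w=\sum_jw_j^2\,\frac{K_j(m_j-K_j)}{m_j-1}.
\end{equation}
For all $q_1,\ldots,q_n\in[0,1]$,
\begin{align}
P\big(X>R_\alpha(\Vh_w)\big)&\leq\alpha,\label{eq:tail}\\
P\big(S-n\qb>R_\alpha(V)\big)&\leq\alpha.\label{eq:tailV}
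\end{align}
\end{proposition}

\begin{proof}
Each event is a finite set of outcomes defined by a strict inequality between continuous functions of the $q_i$. Its probability is thus lower semicontinuous, and we may assume $0<q_i<1$. We discard blocks with $w_j=0$ and exchange successes and failures in blocks with $w_j<0$. We may therefore also assume $w_j\in(0,1]$.

Let $f^j,b^j,\tau^j$ be the weights of Lemma~\ref{lem:block} for block $j$, evaluated at $K_j$, and set
\begin{equation}
U=\sum_jw_j^2\tau^j\leq\Vh_w .
\end{equation}
Let $U_j^\pm$ be the value of $U$ when $K_j$ is replaced by $K_j\pm1$. Terms in which this leaves the range $0,\ldots,m_j$ have weight zero below and are omitted. By Eq.~\eqref{eq:tau} and $w_j^2\leq w_j$, we have $U_j^+\geq U-w_j$ and $U_j^-\leq U+w_j$. Define
\begin{equation}
Z=Xh(X,U)-\sum_jw_j\Big\{f^j\big[h(X+w_j,U_j^+)-h(X,U)\big]+b^j\big[h(X,U)-h(X-w_j,U_j^-)\big]\Big\}.
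\end{equation}
Applying Eq.~\eqref{eq:stein} to each block, conditionally on the others, gives $\E Z=0$.

When $U>0$, the variable $Z$ is a convex combination of quantities $D^+h$ and $D^-h$ at $(x,v)=(X,U)$, with steps $w_j$ and coefficients $w_j^2f^j/U$ and $w_j^2b^j/U$. When $U=0$, it equals $Xh(X,0)$, which is $D^+h$ at $v=0$. In both cases Lemma~\ref{lem:cert} gives $Z\geq\mathbf 1\{X>R_\alpha(U)\}-\alpha$. Taking expectations, $P(X>R_\alpha(U))\leq\alpha$. Eq.~\eqref{eq:tail} follows because $R_\alpha$ is nondecreasing.

For Eq.~\eqref{eq:tailV}, treat each trial as a block of weight one. A single trial satisfies Eq.~\eqref{eq:stein} with $f_0=b_1=q_i(1-q_i)$ and $f_1=b_0=0$. The same argument then applies with $U=U_j^\pm=V$.
\end{proof}

\section{One-sided confidence intervals}

We define
\begin{equation}
\hat q^\Gamma_\alpha=\Tb-\frac{R_\alpha(\Vh)}{n}.
\end{equation}
By Lemma~\ref{lem:mono}, this agrees with Eq.~\eqref{eq:simple} when $\alpha\leq1/e$. A negative value may of course be replaced by zero.

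\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$, every fixed partition into blocks of size at least two, and all $q_1,\ldots,q_n\in[0,1]$,
\begin{align}
P\big(\qb\geq\Tb-R_\alpha(\Vh)/n\big)&\geq1-\alpha,\\
P\big(\qb\leq\Tb+R_\alpha(\Vh)/n\big)&\geq1-\alpha.
\end{align}
\end{theorem}

\begin{proof}
Apply Eq.~\eqref{eq:tail} with all weights equal to $1$, and then with all weights equal to $-1$.
\end{proof}

From now on, $C$ denotes a finite constant that depends only on $\alpha$ and may change from line to line. We first compare $\hat q^\Gamma$ and $\hat q^f$ outcome by outcome.

\begin{corollary}\label{cor:radius}
Let $\alpha\leq1/4$ and $\Vh_0=S(n-S)/n$. For every outcome,
\begin{equation}\label{eq:radii}
\Big|n(\Tb-\hat q^\Gamma_\alpha)-z\sqrt{\Vh}\Big|\leq C,\qquad \Big|n(\Tb-\hat q^f_\alpha)-z\sqrt{\Vh_0}\Big|\leq C .
\end{equation}
If all blocks have size at least $m$, then
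\begin{equation}\label{eq:neverworse}
\hat q^\Gamma_\alpha\geq\hat q^f_\alpha-\frac1n\Big(\frac{z\sqrt n}{4(m-1)}+C\Big).
\end{equation}
\end{corollary}

\begin{proof}
The first estimate follows from Eq.~\eqref{eq:quantile}. The second is clear for $S\leq1$. For $S=k\geq2$, let $p$ be as in Eq.~\eqref{eq:CP} and $s^2=np(1-p)$. Chebyshev's inequality gives $0<k-np\leq s/\sqrt\alpha$. Hence $|k-np-zs|\leq C$ for bounded $s$, and the Berry--Esseen inequality~\eqref{eq:BE} gives the same for large $s$. Furthermore $|s^2-\Vh_0|\leq k-np\leq s/\sqrt\alpha$, so that $|s-\sqrt{\Vh_0}|\leq1/\sqrt\alpha$.

Finally, concavity of $y(1-y)$ gives $\Vh\leq\frac m{m-1}\Vh_0$. As $\Vh_0\leq n/4$, this implies $\sqrt\Vh-\sqrt{\Vh_0}\leq\sqrt n/(4(m-1))$, and Eq.~\eqref{eq:neverworse} follows.
\end{proof}

To measure the gain, we relate $\Vh$ to $V$. Let $\qb_j$ be the average of the $q_i$ over $B_j$, and
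\begin{equation}
W=V+\sum_j\frac{m_j}{m_j-1}\sum_{i\in B_j}(q_i-\qb_j)^2 .
\end{equation}

\begin{lemma}\label{lem:conc}
We have $\E\Vh=W$ and $\mathrm{Var}\,\Vh\leq W$. If $W>0$, then $P(\Vh\leq W-t)\leq e^{-t^2/(2W)}$ for all $t>0$.
\end{lemma}

\begin{proof}
The mean follows from $K_j(m_j-K_j)=\sum T_i(1-T_l)$, where the sum runs over $i\neq l$ in $B_j$. For the other claims we verify the self-bounding conditions~\eqref{eq:selfb} block by block.

A block of size two is treated as a single variable. Its contribution to $\Vh$ is $0$ or $1$, and we define the corresponding $Z_i$ by dropping this contribution.

For a trial in a block of size $m\geq3$, let $Z_i$ be the minimum of $\Vh$ over the two values of $T_i$. Then $0\leq\Vh-Z_i\leq1$. By symmetry, suppose that the block contains $k\leq m/2$ successes. The sum of $\Vh-Z_i$ over the block equals $k(m-2k+1)/(m-1)$ if $k<m/2$. It equals $m/(m-1)$ if $k=m/2$, in which case $m\geq4$. In both cases it is at most $k(m-k)/(m-1)$.
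\end{proof}

As a benchmark we use the following \emph{drift model}. Let $q_i=g(i/n)$, where $g:[0,1]\to[0,1]$ is a fixed function of finite total variation $\mathrm{TV}(g)$ with $\int g(1-g)>0$. Take consecutive blocks of sizes between $m=\lceil\sqrt n\rceil$ and $2m$. This choice does not depend on $g$, and the loss in Eq.~\eqref{eq:neverworse} is then at most $C/n$.

If the $q_i$ range over an interval of length $o_j\leq1$ in block $j$, then $\sum_{i\in B_j}(q_i-\qb_j)^2\leq m_jo_j/4$. Hence $W-V\leq m\,\mathrm{TV}(g)$. Since $V$ is of order $n$,
\begin{equation}\label{eq:drift}
\sqrt W-\sqrt V=O(1).
\end{equation}
Corollary~\ref{cor:radius} and Lemma~\ref{lem:conc} now give, in probability,
\begin{equation}\label{eq:ratio}
\frac{\Tb-\hat q^\Gamma_\alpha}{\Tb-\hat q^f_\alpha}\longrightarrow\left(\frac{\int g(1-g)}{\int g\;\int(1-g)}\right)^{1/2}.
\end{equation}
The limit is smaller than one unless $g$ is almost everywhere constant, and it can be arbitrarily close to zero.

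\section{Optimality}

Buehler optimality compares bounds that rank the outcomes in the same order. We instead compare $\hat q^\Gamma$ with all valid bounds, through the expected shortfall $\E(\qb-\hat q)_+$. Bounding such an expectation by the power of tests is an idea of Pratt~\cite{Pratt61}. Let
\begin{equation}
\kappa=\int_0^\infty\Phi(z-y)\,dy=\E(z-N)_+,
\end{equation}
where $N$ is standard normal.

\begin{proposition}\label{prop:opt}
Let $\alpha\leq1/4$. For all $q_1,\ldots,q_n$ and every valid bound $\hat q$, possibly randomized,
\begin{align}
n\,\E(\qb-\hat q)_+&\geq\kappa\sqrt V-C,\label{eq:lower}\\
n\,\E(\qb-\hat q^\Gamma_\alpha)_+&\leq\kappa\sqrt V+z\big(\sqrt W-\sqrt V\big)+C.\label{eq:upper}
\end{align}
\end{proposition}

\begin{proof}
Write $X=S-n\qb$ and $\sigma=\sqrt V$. By Eq.~\eqref{eq:radii},
\begin{equation}
n(\qb-\hat q^\Gamma_\alpha)_+\leq(z\sigma-X)_++z(\sqrt W-\sigma)+z\big|\sqrt\Vh-\sqrt W\big|+C .
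\end{equation}
The $L^1$ bound in Eq.~\eqref{eq:BE} gives $\E(z\sigma-X)_+\leq\kappa\sigma+1$. If $W>0$, Lemma~\ref{lem:conc} gives $\E|\sqrt\Vh-\sqrt W|\leq\E|\Vh-W|/\sqrt W\leq1$, and if $W=0$ then $\Vh=0$. This proves Eq.~\eqref{eq:upper}.

For Eq.~\eqref{eq:lower}, we may assume that $\sigma$ exceeds a large constant. Let $\Lambda(t)=\log\E e^{-tX}$. For $t\in[0,1]$, let $P_t$ have density $e^{-tX-\Lambda(t)}$ with respect to $P$. Under $P_t$ the trials are again independent, with average success probability $\qb-\Lambda'(t)/n$ and total variance $\sigma_t^2=\Lambda''(t)$. Bernoulli cumulants satisfy $|\Lambda'''|\leq\Lambda''$, so $e^{-t}\leq\sigma_t^2/\sigma^2\leq e^t$.

Validity of $\hat q$ implies that the event $A_t=\{n(\qb-\hat q)\geq\Lambda'(t)\}$ has $P_t(A_t)\geq1-\alpha$. By Eq.~\eqref{eq:BE}, the $u$-quantile of $Y=(X+\Lambda'(t))/\sigma_t$ under $P_t$ is at least $\Phi^{-1}(u-2/\sigma)$ for $u>2/\sigma$. With $z'=\Phi^{-1}(1-\alpha-2/\sigma)$, we get
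\begin{align}
P(A_t)=e^{\Lambda-t\Lambda'}\,\E_t\big[e^{t\sigma_tY}\mathbf 1_{A_t}\big]
&\geq e^{\Lambda-t\Lambda'}\int_0^{\Phi(z')}e^{t\sigma_t\Phi^{-1}(u)}du\\
&=e^{\Lambda-t\Lambda'+t^2\Lambda''/2}\,\Phi(z'-t\sigma_t).
\end{align}
The last exponent vanishes at $t=0$ and has derivative $t^2\Lambda'''/2$, so it is at least $-\sigma^2t^3$. Also $\sigma_t\leq\sigma(1+t)$. Therefore
\begin{equation}
n\,\E(\qb-\hat q)_+\geq\int_0^1P(A_t)\Lambda''(t)\,dt\geq\sigma^2\int_0^1e^{-t-\sigma^2t^3}\,\Phi\big(z'-\sigma t(1+t)\big)\,dt .
\end{equation}
Substitute $y=\sigma t(1+t)$, for which $t\leq y/\sigma$ and $\sigma\,dt\geq e^{-2t}dy$. The right-hand side is then at least
\begin{equation}
\sigma\int_0^{2\sigma}\Big(1-\frac{3y+y^3}\sigma\Big)\Phi(z'-y)\,dy\geq\sigma\int_0^\infty\Phi(z'-y)\,dy-C .
\end{equation}
The last integral is at least $\kappa-(z-z')$, and $z-z'\leq C/\sigma$.
\end{proof}

In the drift model, Eq.~\eqref{eq:drift} shows that $\hat q^\Gamma$ is within $O(1/n)$ of the best valid bound, even one designed for the true function $g$. By Eqs.~\eqref{eq:neverworse} and~\eqref{eq:ratio}, $\hat q^f$ misses this optimum by an amount of order $n^{-1/2}$ for every $g$ that is not almost everywhere constant.

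There is also little room in the formula itself.

\begin{proposition}\label{prop:shape}
Let $\rho$ be a function on the nonnegative integers such that $d+\rho(d)$ is nondecreasing. Suppose that $\Tb-\rho(\Vh)/n$ is valid for every even $n$ with blocks of size two. Then $\rho(d)\geq Q^{-1}_\alpha(d+1)-d$ for all $d$.
\end{proposition}

\begin{proof}
Take $\theta>\max\{0,d+\rho(d)\}$. In each block, let one trial succeed surely and the other fail with probability $2\theta/n$. Then $\Vh$ is the number of failures and $S-n\qb=\theta-\Vh$, so the bound fails whenever $\Vh\leq d$. As $n\to\infty$, $\Vh$ converges in distribution to a Poisson variable of mean $\theta$. Validity thus forces $Q(d+1,\theta)\leq\alpha$, i.e.~$\theta\geq Q^{-1}_\alpha(d+1)>0$. Since this holds for every such $\theta$, the claim follows.
\end{proof}

So the argument $\Vh+2$ in Eq.~\eqref{eq:simple} cannot be replaced by $\Vh+c$ with $c<1$. We do not know whether $c=1$ is valid at the usual confidence levels.

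\section{Keeping the Buehler bound as a floor}

For nearly identical trials, $\hat q^\Gamma$ is typically below $\hat q^f$ by an amount of order $1/n$. We now make this loss negligible, and then remove it. Following the idea of Berger and Boos~\cite{Berger94}, we spend a small part $\beta\in(0,\alpha)$ of the error probability on the nuisance parameter $V$. Let $\gamma=\alpha-\beta$, $L=\log(1/\beta)$ and
\begin{equation}
\Vh_\beta=\Big(\sqrt{\Vh+L/2}+\sqrt{L/2}\Big)^2 .
\end{equation}
With the convention $\hat q^f(n+1)=1$, define
\begin{align}
\hat q^{\rm M}&=\max\big\{\hat q^f_\gamma(S),\;\Tb-R_\gamma(\Vh_\beta)/n\big\},\\
\hat q^{\rm D}&=\max\big\{\hat q^f_\alpha(S),\;\min\{\hat q^{\rm M},\hat q^f_\gamma(S+1)\}\big\}.
\end{align}

\begin{theorem}\label{thm:floor}
For all $0<\beta<\alpha<1$, the bounds $\hat q^{\rm M}$ and $\hat q^{\rm D}$ are valid, and $\hat q^{\rm D}\geq\hat q^f_\alpha$ on every outcome. If $\alpha\leq1/4$, then on every outcome
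\begin{equation}\label{eq:price}
\hat q^{\rm M}\geq\hat q^f_\alpha-\beta/\gamma .
\end{equation}
If in addition $\beta\leq\alpha/n$, then $\hat q^{\rm D}>\hat q^f_\alpha$ whenever $S\geq2$ and $\hat q^{\rm M}>\hat q^f_\alpha$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:conc} with $t=\sqrt{2WL}$ shows that $V\leq W\leq\Vh_\beta$ with probability at least $1-\beta$. On this event, $\hat q^{\rm M}>\qb$ implies
\begin{equation}
\hat q^f_\gamma(S)>\qb\qquad\text{or}\qquad S-n\qb>R_\gamma(V).
\end{equation}
Each of these events has probability at most $\gamma$, by the validity of $\hat q^f$ and by Eq.~\eqref{eq:tailV}. Both have the form $\{S\geq\text{constant}\}$, so one contains the other and their union also has probability at most $\gamma$. Thus $\hat q^{\rm M}$ is valid.

For $\hat q^{\rm D}$ we may assume $\qb<1$. Let $k_\alpha$ be the least $k\leq n+1$ with $\hat q^f_\alpha(k)>\qb$, and define $k_\gamma$ likewise. If $k_\gamma\leq k_\alpha$, then $\hat q^f_\alpha(S)>\qb$ implies $\hat q^f_\gamma(S)>\qb$, so $\hat q^{\rm D}$ fails only if $\hat q^{\rm M}$ fails. If $k_\gamma>k_\alpha$, then $\hat q^f_\gamma(S+1)>\qb$ implies $S\geq k_\alpha$, so $\hat q^{\rm D}$ fails only if $\hat q^f_\alpha$ fails. In both cases the probability of failure is at most $\alpha$. The inequality $\hat q^{\rm D}\geq\hat q^f_\alpha$ holds by definition.

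Now let $\alpha\leq1/4$. Eq.~\eqref{eq:price} is immediate for $S\leq1$. Let $k\geq2$, $0<p\leq k/n$, and write $P_p$ for identical trials with parameter $p$. Then $P_p(S=l)$ is nonincreasing in $l\geq k$, so
\begin{equation}\label{eq:atom}
P_p(S=k)\geq\frac{P_p(S\geq k)}{n-1},\qquad \frac d{dp}P_p(S\geq k)=\frac kp\,P_p(S=k)\geq P_p(S\geq k).
\end{equation}
By Eq.~\eqref{eq:CP}, this derivative is at least $\gamma$ between $\hat q^f_\gamma(k)$ and $\hat q^f_\alpha(k)$. Hence
\begin{equation}\label{eq:gap}
\hat q^f_\alpha(k)-\hat q^f_\gamma(k)\leq\beta/\gamma,
\end{equation}
which gives Eq.~\eqref{eq:price}.

Finally, let $\beta\leq\alpha/n$, $2\leq k<n$ and $p=\hat q^f_\alpha(k)$. Eq.~\eqref{eq:atom} gives $P_p(S\geq k+1)\leq\alpha-\alpha/(n-1)<\gamma$, so $\hat q^f_\gamma(k+1)>\hat q^f_\alpha(k)$. For $k=n$ the same holds by our convention. This proves the last claim.
\end{proof}

Consider the drift model with $\alpha\leq1/4$, and let $\beta\to0$ with $L=o(n)$, for instance $\beta=\alpha e^{-\sqrt n}$. Then $\Vh_\beta/\Vh\to1$ in probability. Moreover $R_\gamma$ eventually lies between $R_\alpha$ and $R_{\alpha'}$ for any fixed $\alpha'<\alpha$. Hence $\hat q^{\rm M}$ achieves the same limit as $\hat q^\Gamma$ in Eq.~\eqref{eq:ratio}, while it loses at most $O(\beta)$ to $\hat q^f_\alpha$ on any outcome.

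In particular, for large $n$ there are outcomes with $S\geq2$ and $\hat q^{\rm M}>\hat q^f_\alpha$. So $\hat q^{\rm D}$ strictly dominates $\hat q^f_\alpha$: the latter is admissible among functions of $S$, but not among all nonrandomized statistics. For identical trials it is known that the order of the outcomes can be used to improve on the Clopper--Pearson bound~\cite{Korn87}. That construction relies on exchangeability, which is not available here.

The next result shows that a first-order gain cannot be had at zero cost.

\begin{proposition}\label{prop:price}
Let $0\leq\beta<\alpha\leq1/4$, and let $\hat q$ be a valid nonrandomized bound with $\hat q\geq\hat q^f_{\alpha-\beta}$ on every outcome. Suppose that $\hat q$ exceeds $p=\hat q^f_{\alpha-\beta}(k+1)$ on some outcome with $k$ successes, $1\leq k<n$. Then $\beta\geq p^k(1-p)^{n-k}>0$.
\end{proposition}

\begin{proof}
For identical trials with parameter $p'<p$, the bound fails on that outcome and on $\{S\geq k+1\}$. Letting $p'\uparrow p$ and using Eq.~\eqref{eq:CP} gives $p^k(1-p)^{n-k}+\alpha-\beta\leq\alpha$.
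\end{proof}

Taking $\beta=0$, a valid bound that dominates $\hat q^f_\alpha$ cannot exceed $\hat q^f_\alpha(S+1)$ when $1\leq S<n$. By Eq.~\eqref{eq:gap}, $\hat q^{\rm D}$ comes within $\beta/\gamma$ of this ceiling whenever $\hat q^{\rm M}$ reaches it.

\section{Illustrations}

Table~\ref{tab} compares the four bounds on outcomes with the same number of successes. The bound $\hat q^f$ cannot distinguish these outcomes. In the third row, $\hat q^\Gamma$ reduces the radius from about $0.0265$ to $0.0183$, a reduction that would take about twice as many trials with $\hat q^f$.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(K_1,K_2)$ & $\Vh$ & $\hat q^f$ & $\hat q^\Gamma$ & $\hat q^{\rm M}$ & $\hat q^{\rm D}$\\ \hline
$(250,250)$ & 250.5 & 0.4735 & 0.4713 & 0.4734 & 0.4735\\
$(400,100)$ & 160.3 & 0.4735 & 0.4765 & 0.4734 & 0.4735\\
$(450,50)$ & 90.2 & 0.4735 & 0.4817 & 0.4782 & 0.4744\\
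$(500,0)$ & 0 & 0.4735 & 0.4953 & 0.4909 & 0.4744\\ \hline
\end{tabular}
\caption{Approximate lower bounds on $\qb$ for $n=1000$ trials in two blocks of $500$, with $\alpha=0.05$ and $\beta=0.001$. The bound to be used must be chosen before the data are seen.}
\label{tab}
\end{table}

\subsection{Application to linear combinations of proportions}

Proposition~\ref{prop:tail} also covers any nonzero linear combination $\theta=\sum_j\lambda_j\qb_j$ of the block averages, with coefficients of either sign. Examples are the difference of two proportions and a population rate estimated from a stratified sample. Let
\begin{equation}
\hat\theta=\sum_j\lambda_j\frac{K_j}{m_j},\qquad \hat s^2=\sum_j\lambda_j^2\,\frac{K_j(m_j-K_j)}{m_j^2(m_j-1)},\qquad \omega=\max_j\frac{|\lambda_j|}{m_j}.
\end{equation}
The choice $w_j=\lambda_j/(m_j\omega)$ in Eq.~\eqref{eq:tail} gives
\begin{equation}
P\Big(\theta\geq\hat\theta-\omega\,R_\alpha(\hat s^2/\omega^2)\Big)\geq1-\alpha .
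\end{equation}
For $\alpha\leq1/4$, the radius differs from that of the Wald interval, $z\hat s$, by at most $C\omega$, however many blocks there are. The formula resembles the Gamma intervals that Fay and Feuer proposed for weighted sums of Poisson counts~\cite{Fay97}. Its coverage holds at every sample size, even if the trials within a block are not identically distributed. As everywhere in this paper, the trials must be independent.

\appendix

\section{Incomplete Gamma function and quoted inequalities}\label{app:gamma}

For $a>0$ and $y\geq0$,
\begin{equation}
Q(a,y)=\frac1{\Gamma(a)}\int_y^\infty u^{a-1}e^{-u}\,du
\end{equation}
is the probability that a Gamma variable of shape $a$ exceeds $y$. For an integer $d\geq0$, $Q(d+1,y)$ is also the probability that a Poisson variable of mean $y$ is at most $d$.

Let $Y_i$ be independent centered variables of total variance $\sigma^2>0$, and let $F$ be the distribution function of $\sum_iY_i/\sigma$. The Berry--Esseen inequality~\cite{vanBeek72} and its $L^1$ version~\cite{Goldstein10} give
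\begin{equation}\label{eq:BE}
\sup_y|F(y)-\Phi(y)|\leq\frac{\sum_i\E|Y_i|^3}{\sigma^3},\qquad \int|F(y)-\Phi(y)|\,dy\leq\frac{\sum_i\E|Y_i|^3}{\sigma^3}.
\end{equation}
For centered Bernoulli variables the right-hand sides are at most $1/\sigma$.

A Gamma variable of shape $a\geq1$ is a sum of $\lfloor a\rfloor$ independent Gamma variables with a common shape in $[1,2]$. The first bound in Eq.~\eqref{eq:BE} is then $O(a^{-1/2})$, and consequently
\begin{equation}\label{eq:quantile}
\big|Q^{-1}_\alpha(a)-a-z\sqrt a\big|\leq C\qquad(a\geq1).
\end{equation}

Finally, let $Z\geq0$ be a function of independent variables. Suppose that for each $i$ there is a function $Z_i$, not depending on the $i$th variable, such that
\begin{equation}\label{eq:selfb}
0\leq Z-Z_i\leq1,\qquad\sum_i(Z-Z_i)\leq Z .
\end{equation}
Then $\mathrm{Var}\,Z\leq\E Z$, and if $\E Z>0$ one has $P(Z\leq\E Z-t)\leq e^{-t^2/(2\E Z)}$ for all $t>0$~\cite{BLM}.

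\end{document}
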